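\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Suboptimality of Negative Momentum\\
for Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative momentum is a simple way to damp the rotation of gradient dynamics in
games. Zhang and Wang showed that, on smooth strongly-convex strongly-concave
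games with condition number $\kappa$, the best constant momentum is negative and
has local convergence rate $1-\Theta(\kappa^{-1.5})$. Their proof passes through
Chebyshev iteration and two optimization problems over ellipses. We prove the
whole theorem from the sum and the product of the roots of one quadratic. The
argument consists of three short lemmas and needs neither approximation theory
nor asymptotic expansions. For every $\kappa>1$, it places the optimal rate
between $1-2\kappa^{-1.5}$ and $\sqrt{1-\kappa^{-1.5}}$, gives closed-form
parameters that meet the upper bound, and shows that every optimal momentum is
negative.
\end{abstract}

\section{Introduction}
Adversarial formulations of learning, of which generative adversarial networks
\citep{goodfellow} are the best known, lead to problems of the form
\begin{equation}\label{eq:minimax}
  \min_{\bx}\max_{\by} f(\bx,\by).
\end{equation}
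On such problems Gradient Descent Ascent (GDA) tends to circle the solution, and
\citet{gidel} proposed a negative momentum term to damp this motion. When $f$ is
smooth and strongly-convex strongly-concave with condition number $\kappa$,
\citet{zhangwang} determined how much this helps. With simultaneous updates, the
best constant momentum is negative and its local iteration complexity is
$\Theta(\kappa^{1.5})$. This improves on the $\kappa^2$ of GDA but falls short of
the $\kappa$ of the extra-gradient and optimistic methods \citep{mokhtari}.

The proof of \citet{zhangwang} has several stages. It identifies momentum with
Chebyshev iteration, places the spectrum between two polygons, and reduces each
polygon to its vertices by results of \citet{manteuffel}. It then uses the
Alternative theorem to show that the optimal ellipse passes through these
vertices. This leaves two minimization problems with nested radicals, each of
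which is estimated from both sides. Yet the quantity being bounded is only the
modulus of a root of a quadratic, so one may ask:
\begin{center}
  \emph{Can the exponent $1.5$ and the sign of the momentum\\
  be read directly from that quadratic?}
\end{center}
We show that they can, without characterizing the optimal parameters at all.
Nonnegative momentum is excluded by comparing two angles. For negative momentum,
we write the larger root as $re^{i\theta}$, and both bounds on the rate follow
from $\cos^2\theta+\sin^2\theta=1$. Table~\ref{tab:bounds} lists the three
estimates that make up the proof.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and defines the optimal rate.
Section~\ref{sec:roots} records the identities that we use, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:related} compares the
argument with earlier work. The standard linearization step is proved in
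Appendix~\ref{app:local}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Vectors and matrices are set in bold. We write $\Re\lambda$ and $\Im\lambda$ for
the real and imaginary parts of $\lambda\in\comp$, and $\rho(\bA)$ for the
spectral radius of $\bA$. Throughout, $0<\mu<L$ and
\[
  \kappa\triangleq L/\mu,\qquad
  \nu\triangleq\sqrt{L^2-\mu^2},\qquad
  \lambda_0\triangleq\mu+i\nu,\qquad\text{so that }|\lambda_0|=L.
\]

\begin{table}[t]
  \centering
  \caption{The three estimates. Each holds for all $\kappa>1$.}
  \label{tab:bounds}
  \smallskip
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{|c|c|c|c|}
    \hline
    Parameters & Eigenvalues & Worst-case rate & Reference\\ \hline
    any $\eta$, any $\beta\ge0$ & $\lambda_0$
      & $\ge\sqrt{1-\kappa^{-2}}$ & Lemma~\ref{lem:sign}\\ \hline
    any $\eta$, any $\beta<0$ & $L$ and $\lambda_0$
      & $>1-2\kappa^{-1.5}$ & Lemma~\ref{lem:lower}\\ \hline
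    the choice \eqref{eq:params} & all of $\hat K_2$
      & $\le\sqrt{1-\kappa^{-1.5}}$ & Lemma~\ref{lem:upper}\\ \hline
  \end{tabular}
\end{table}

\subsection{Strongly Monotone Games}
Let $\bz=(\bx,\by)\in\real^d$. The saddle points of a smooth convex-concave
problem \eqref{eq:minimax} are the zeros of the vector field
$F=(\nabla_\bx f,-\nabla_\by f)$. We allow any $F:\real^d\to\real^d$ with the
following two properties.

\begin{assumption}[Strongly Monotone]\label{ass:mono}
$(F(\bz)-F(\bz'))^\top(\bz-\bz')\ge\mu\|\bz-\bz'\|_2^2$ for all $\bz,\bz'$.
\end{assumption}

\begin{assumption}[Lipschitz]\label{ass:lip}
$\|F(\bz)-F(\bz')\|_2\le L\|\bz-\bz'\|_2$ for all $\bz,\bz'$.
\end{assumption}

Such a field has a unique zero $\bz^*$, because $\bz\mapsto\bz-(\mu/L^2)F(\bz)$
is a contraction. The momentum method \citep{polyak} with step size
$\eta\in\real$ and momentum $\beta\in\real$ is
\begin{equation}\label{eq:method}
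  \bz_{t+1}=(1+\beta)\bz_t-\beta\bz_{t-1}-\eta F(\bz_t),\qquad \bz_{-1}=\bz_0.
\end{equation}

\subsection{Local Convergence and the Optimal Rate}
The eigenvalues of the Jacobian of $F$ at $\bz^*$ lie in
\[
  \hat K\triangleq\{\lambda\in\comp:\ \Re\lambda\ge\mu,\ |\lambda|\le L\}.
\]
Along an eigenvector with eigenvalue $\lambda$, the linearization of
\eqref{eq:method} is a scalar recurrence with characteristic polynomial
\[
  p_\lambda(w)\triangleq w^2-(1+\beta-\eta\lambda)\,w+\beta .
\]
Let $r(\lambda)=r(\lambda;\eta,\beta)$ be the largest modulus of a root of
$p_\lambda$. Equivalently, it is the spectral radius of
$\left[\begin{smallmatrix}1+\beta-\eta\lambda&-\beta\\1&0\end{smallmatrix}\right]$.
It controls the nonlinear iteration in the usual way.

\begin{prop}[Linearization]\label{prop:local}
Let $F$ satisfy Assumptions~\ref{ass:mono} and~\ref{ass:lip} and be
differentiable at $\bz^*$, and let $\max_{\lambda\in\hat K}r(\lambda)<\gamma<1$.
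Then there is a constant $C$ such that
$\|\bz_t-\bz^*\|_2\le C\gamma^t\|\bz_0-\bz^*\|_2$ for all $t\ge0$ and all $\bz_0$
close enough to $\bz^*$.
\end{prop}

Following \citet{zhangwang}, we define the optimal rate of momentum on a compact
set $K\subset\comp$ by
\begin{equation}\label{eq:rate}
  \hat\rho(K)\triangleq\inf_{\eta,\beta\in\real}\ \max_{\lambda\in K}\
  r(\lambda;\eta,\beta).
\end{equation}
Their theorem concerns $\hat K$ together with an inscribed triangle and a
circumscribed rectangle,\footnote{They define $\hat K$ by strict inequalities.
Since $r$ is continuous, passing to the closure does not change its supremum.}
\[
  \hat K_1\triangleq\operatorname{conv}\{L,\ \mu+i\nu,\ \mu-i\nu\},\qquad
  \hat K_2\triangleq\{\lambda\in\comp:\ \mu\le\Re\lambda\le L,\
  |\Im\lambda|\le\nu\}.
\]
Note that $\{L,\lambda_0\}\subset\hat K_1\subset\hat K\subset\hat K_2$.

\section{Roots of the Characteristic Polynomial}\label{sec:roots}
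Let $w_1,w_2$ be the roots of $p_\lambda$, ordered so that
$|w_2|\le|w_1|=r=r(\lambda)$. Evaluating $p_\lambda$ at $0$ and at $1$ gives
\begin{equation}\label{eq:product}
  w_1w_2=\beta,\qquad (1-w_1)(1-w_2)=\eta\lambda .
\end{equation}
Suppose now that $\beta=-b<0$, and write $w_1=re^{i\theta}$. Then
$w_2=-(b/r)e^{-i\theta}$, and in particular $b/r\le r$. The real and imaginary
parts of $w_1+w_2=1-b-\eta\lambda$ read
\begin{align}
  (r-b/r)\cos\theta&=1-b-\eta\,\Re\lambda,\label{eq:cos}\\
  (r+b/r)\sin\theta&=-\eta\,\Im\lambda.\label{eq:sin}
\end{align}
For fixed $r$, these equations parametrize the classical convergence ellipse of a
two-step method \citep{niethammer}. We need only the equations themselves.

\section{Suboptimality of Negative Momentum}\label{sec:main}
We begin with nonnegative momentum, which a single eigenvalue already holds to
the rate of GDA.

\begin{lemma}[Nonnegative Momentum]\label{lem:sign}
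If $\beta\ge0$, then $r(\lambda_0)\ge\sqrt{1-\kappa^{-2}}$ for every $\eta$.
\end{lemma}

\begin{proof}
We may assume $r=r(\lambda_0)<1$. Each $1-w_j$ lies in the disc of radius $r$
about $1$, so it is nonzero and has an argument $\varphi_j$ with
$|\varphi_j|\le\arcsin r$. Since $w_1w_2\ge0$, the root $w_2$ is a nonnegative
multiple of $\overline{w_1}$. Hence $\varphi_1\varphi_2\le0$, and so
$|\varphi_1+\varphi_2|\le\arcsin r$. By \eqref{eq:product},
$\varphi_1+\varphi_2$ is an argument of $\eta\lambda_0\ne0$. Therefore
$r\ge|\sin(\varphi_1+\varphi_2)|=\nu/L=\sqrt{1-\kappa^{-2}}$.
\end{proof}

For negative momentum we use two eigenvalues. Stability at both of them forces
$\eta L=\mathcal O(\kappa^{-0.5})$, and the progress per step is at most
$\eta\mu=\eta L/\kappa$. This is where the exponent $1.5$ comes from.

\begin{lemma}[Lower Bound]\label{lem:lower}
If $\beta=-b<0$, then $\max\{r(L),r(\lambda_0)\}>1-2\kappa^{-1.5}$ for every
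$\eta$.
\end{lemma}

\begin{proof}
We may assume $r<1$ at both points. At either point we then have $b/r\le r<1$, so
$b<1$ and
\begin{equation}\label{eq:axes}
  0\le r-b/r<1-b,\qquad r+b/r<1+b,
\end{equation}
the last inequality being $(1-r)(1-b/r)>0$.

At $\lambda=L$, \eqref{eq:cos} and \eqref{eq:axes} give $|1-b-\eta L|<1-b$, that
is, $0<\eta L<2(1-b)$. At $\lambda=\lambda_0$, we insert
\eqref{eq:cos}--\eqref{eq:axes} into $1=\cos^2\theta+\sin^2\theta$ and use
$\mu^2+\nu^2=L^2$:
\[
  1\ \ge\ \Big(1-\frac{\eta\mu}{1-b}\Big)^2+\Big(\frac{\eta\nu}{1+b}\Big)^2
   \ \ge\ 1-\frac{2\eta\mu}{1-b}+\Big(\frac{\eta L}{1+b}\Big)^2
   \ >\ 1-\frac4\kappa+\Big(\frac{\eta L}{1+b}\Big)^2 .
\]
Thus $\eta L<2(1+b)\kappa^{-0.5}$. Dividing by $\kappa$, and using \eqref{eq:cos}
at $\lambda_0$ with $\cos\theta\le1$, we obtain
\[
  2(1+b)\kappa^{-1.5}>\eta\mu\ge1-b-(r-b/r)=(1-r)(1+b/r)\ge(1-r)(1+b).
  \qedhere
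\]
\end{proof}

The same two equations give the matching upper bound: \eqref{eq:sin} keeps
$\cos\theta$ away from zero, and then \eqref{eq:cos} bounds $r$.

\begin{lemma}[Upper Bound]\label{lem:upper}
Choose
\begin{equation}\label{eq:params}
  \beta=-b,\qquad b=\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1},\qquad
  \eta=\frac{2(1-b)}{L+\mu}.
\end{equation}
Then $r(\lambda)\le\sqrt{1-\kappa^{-1.5}}$ for every $\lambda\in\hat K_2$.
\end{lemma}

\begin{proof}
Put $q=\frac{\kappa-1}{\kappa+1}$. The number $b\in(0,1)$ is chosen so that
$\frac{(1-b)^2}{b}=\frac{2}{\kappa-1}=\frac{1-q}{q}$. For $\lambda\in\hat K_2$ we
have
\[
  |1-b-\eta\,\Re\lambda|\le(1-b)\,q,\qquad
  (\eta\,\Im\lambda)^2\le\eta^2\nu^2=4(1-b)^2q=4b\,(1-q).
\]
Since $(r+b/r)^2\ge4b$, equation \eqref{eq:sin} gives $\sin^2\theta\le1-q$. Hence
$|\cos\theta|\ge\sqrt q$, and \eqref{eq:cos} gives $r-b/r\le(1-b)\sqrt q$.
Multiplying by $2r$ and using $2r\sqrt q\le r^2+q$, we get
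$2r^2-2b\le(1-b)(r^2+q)$, which rearranges to
\begin{equation}\label{eq:upper}
  1-r^2\ \ge\ \frac{1-b}{1+b}\,(1-q)
  \ =\ \frac{2}{(\kappa+1)\sqrt{2\kappa-1}}\ \ge\ \kappa^{-1.5}.
\end{equation}
The last step is the AM--GM inequality for the numbers $\frac{\kappa+1}2$,
$\frac{\kappa+1}2$ and $2\kappa-1$, whose mean is $\kappa$.
\end{proof}

Together, the three lemmas yield Theorem~2 of \citet{zhangwang} with explicit
constants.

\begin{theorem}[Suboptimality of Negative Momentum]\label{thm:main}
Let $\kappa>1$, and let $K$ be $\hat K_1$, $\hat K$, $\hat K_2$, or any other
compact set with $\{L,\lambda_0\}\subseteq K\subseteq\hat K_2$. Then the infimum
in \eqref{eq:rate} is attained, every optimal pair $(\eta,\beta)$ has $\beta<0$,
and
\[
  1-2\kappa^{-1.5}\ <\ \hat\rho(K)\ \le\ \sqrt{1-\kappa^{-1.5}}
  \ <\ 1-\tfrac12\kappa^{-1.5}.
\]
In particular, $\hat\rho(K)=1-\Theta(\kappa^{-1.5})$. Moreover, let $F$ satisfy
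Assumptions~\ref{ass:mono} and~\ref{ass:lip} and be differentiable at $\bz^*$.
Run \eqref{eq:method} with the parameters \eqref{eq:params}, or with any pair
that is optimal for $\hat K$. Then, for some constant $C$ and all $\bz_0$ close
enough to $\bz^*$,
\[
  \|\bz_t-\bz^*\|_2\le C\big(1-\tfrac12\kappa^{-1.5}\big)^t\,\|\bz_0-\bz^*\|_2
  \qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives $\hat\rho(K)\le\sqrt{1-\kappa^{-1.5}}$. The function
$\max_{\lambda\in K}r(\lambda;\eta,\beta)$ is continuous in $(\eta,\beta)$, and
wherever it is at most $1$, \eqref{eq:product} gives $|\beta|\le1$ and
$|\eta|L\le4$. So the infimum is attained. Since
$\sqrt{1-\kappa^{-1.5}}<\sqrt{1-\kappa^{-2}}$, Lemma~\ref{lem:sign} shows that
every optimal pair has $\beta<0$. Lemma~\ref{lem:lower}, applied to such a pair,
gives the lower bound. The last claim is Proposition~\ref{prop:local} with
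$\gamma=1-\frac12\kappa^{-1.5}$.
\end{proof}

\begin{rem}
One quadratic game witnesses the lower bound for all $(\eta,\beta)$ at once. The
vector field of
\[
  f(\bx,\by)=\tfrac\mu2(x_1^2-y_1^2)+\nu x_1y_1+\tfrac L2(x_2^2-y_2^2)
\]
is linear, satisfies both assumptions, and has spectrum $K=\{L,\mu\pm i\nu\}$, to
which Theorem~\ref{thm:main} applies.
\end{rem}

\section{Related Works}\label{sec:related}
Two-step methods for linear systems with complex spectrum are a classical
subject. \citet{manteuffel} studied the optimal Chebyshev iteration for a given
spectrum, and \citet{niethammer} described the regions on which a stationary
two-step method has a given rate. These regions are ellipses, and equations
\eqref{eq:cos} and \eqref{eq:sin} are their familiar Joukowski parametrization.
\citet{azizian} brought this theory to games. They worked with the region
$\hat K$, bounded rates by inscribed and circumscribed shapes, and observed that
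the optimal momentum for an ellipse is negative exactly when the ellipse is
taller than it is wide. \citet{zhangpoupart} also described the stability region
of momentum in games.

The closest work is \citet{zhangwang}, which contains the only earlier proof of
the full theorem that we know of. We take from it the formulation
\eqref{eq:rate} and the two test points $L$ and $\lambda_0$, which are vertices of
their triangle. The ratio $(1+\beta)/\eta=(L+\mu)/2$ in \eqref{eq:params} is the
center of their ellipse for the rectangle. What is new here is the direct
argument of Lemmas~\ref{lem:sign}--\ref{lem:upper}, which replaces the Chebyshev
equivalence, the vertex reduction, the Alternative theorem and the four estimates
of radicals. The leading constants do not suffer. Their estimates place
$\kappa^{1.5}(1-\hat\rho)$ between $1/\sqrt2-o(1)$ and $2+o(1)$, and so do
\eqref{eq:upper} and Lemma~\ref{lem:lower}. As for the sign of the momentum, they
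check it on the two polygons (on the rectangle when $L^2>\mu^2+\mu L$) and infer
it for $\hat K$. Lemmas~\ref{lem:sign} and~\ref{lem:upper} prove it on $\hat K$
itself, for every $\kappa>1$.

Later work has addressed global convergence. Using semidefinite programs built
from integral quadratic constraints, \citet{zhangiqc} found a global
$\mathcal O(\kappa^{1.5})$ complexity for \eqref{eq:method}. In their tuning, as
in \eqref{eq:params}, both $1+\beta$ and $\eta L$ are of order $\kappa^{-0.5}$.
\citet{shugart} proved that negative momentum with \emph{alternating} updates
reaches the optimal complexity $\mathcal O(\kappa)$. Both papers cite
\citet{zhangwang} for the lower bound with simultaneous updates.

\section{Discussion}
The proof of Lemma~\ref{lem:lower} shows the trade-off that limits negative
momentum. Stability at the rotational eigenvalue $\lambda_0$ requires
$\eta L=\mathcal O\big(1/(\kappa(1+\beta))\big)$, so moving $\beta$ toward $-1$
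permits longer steps. Stability at the real eigenvalue $L$ requires
$\eta L<2(1+\beta)$, so the same move forces shorter ones. The two constraints
meet when $1+\beta$ and $\eta L$ are of order $\kappa^{-0.5}$. Like the original
theorem, Theorem~\ref{thm:main} concerns constant real parameters and
simultaneous updates, and its guarantee for nonlinear fields is local. It would
be interesting to find an equally short proof of the global rate.

\begin{thebibliography}{99}

\bibitem[Azizian et~al.(2020)]{azizian}
W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel.
Accelerating smooth games by manipulating spectral shapes.
In \emph{AISTATS}, 2020. arXiv:2001.00602.

\bibitem[Gidel et~al.(2019)]{gidel}
G.~Gidel, R.~Askari Hemmat, M.~Pezeshki, R.~Le~Priol, G.~Huang,
S.~Lacoste-Julien, and I.~Mitliagkas.
Negative momentum for improved game dynamics.
In \emph{AISTATS}, 2019. arXiv:1807.04740.

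\bibitem[Goodfellow et~al.(2014)]{goodfellow}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair,
A.~Courville, and Y.~Bengio.
Generative adversarial nets. In \emph{NeurIPS}, 2014.

\bibitem[Manteuffel(1977)]{manteuffel}
T.~A. Manteuffel.
The Tchebychev iteration for nonsymmetric linear systems.
\emph{Numerische Mathematik}, 28:307--327, 1977.

\bibitem[Mokhtari et~al.(2020)]{mokhtari}
A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil.
A unified analysis of extra-gradient and optimistic gradient methods for saddle
point problems: Proximal point approach. In \emph{AISTATS}, 2020.

\bibitem[Niethammer and Varga(1983)]{niethammer}
W.~Niethammer and R.~S. Varga.
The analysis of $k$-step iterative methods for linear systems from summability
theory. \emph{Numerische Mathematik}, 41:177--206, 1983.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
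\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Shugart et~al.(2026)]{shugart}
H.~Shugart, S.~Wang, and J.~M. Altschuler.
Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.

\bibitem[Zhang and Wang(2021)]{zhangwang}
Guodong Zhang and Yuanhao Wang.
On the suboptimality of negative momentum for minimax optimization.
In \emph{AISTATS}, PMLR 130:2098--2106, 2021. arXiv:2008.07459.

\bibitem[Zhang et~al.(2021)]{zhangiqc}
Guodong Zhang, X.~Bao, L.~Lessard, and R.~Grosse.
A unified analysis of first-order methods for smooth games via integral quadratic
constraints. \emph{Journal of Machine Learning Research}, 22, 2021.
arXiv:2009.11359.

\bibitem[Zhang et~al.(2022)]{zhangpoupart}
Guojun Zhang, P.~Poupart, and Y.~Yu.
Optimality and stability in non-convex smooth games.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2002.11875.

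\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
This argument is classical \citep{polyak}, and we include it for completeness.
Let $\bA$ be the Jacobian of $F$ at $\bz^*$. Taking difference quotients in
Assumptions~\ref{ass:mono} and~\ref{ass:lip} gives
$\bv^\top\bA\bv\ge\mu\|\bv\|_2^2$ and $\|\bA\bv\|_2\le L\|\bv\|_2$ for all
$\bv\in\real^d$. If $\bu+i\bv$ is a unit eigenvector of $\bA$ with eigenvalue
$\lambda$, then
\[
  \Re\lambda=\bu^\top\bA\bu+\bv^\top\bA\bv\ge\mu,\qquad
  |\lambda|^2=\|\bA\bu\|_2^2+\|\bA\bv\|_2^2\le L^2,
\]
so $\lambda\in\hat K$. The state $\mathbf{s}_t=(\bz_t-\bz^*,\bz_{t-1}-\bz^*)$
satisfies
\[
  \mathbf{s}_{t+1}=\bJ\mathbf{s}_t+o(\|\mathbf{s}_t\|_2)
  \quad\text{as }\mathbf{s}_t\to\mathbf 0,\qquad
  \bJ=\begin{bmatrix}(1+\beta)\bI-\eta\bA&-\beta\bI\\ \bI&\mathbf 0\end{bmatrix}.
\]
Triangularizing $\bA$ shows that the characteristic polynomial of $\bJ$ is the
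product of the $p_\lambda$ over the eigenvalues $\lambda$ of $\bA$. Hence we can
pick $\sigma$ with $\rho(\bJ)<\sigma<\gamma$. The series
$\|\mathbf{s}\|\triangleq\sum_{k\ge0}\sigma^{-k}\|\bJ^k\mathbf{s}\|_2$ converges
and defines a norm with $\|\bJ\mathbf{s}\|\le\sigma\|\mathbf{s}\|$. On a small
enough ball about the origin in this norm, we therefore have
$\|\mathbf{s}_{t+1}\|\le\gamma\|\mathbf{s}_t\|$. If $\mathbf{s}_0$ lies in this
ball, then $\|\mathbf{s}_t\|\le\gamma^t\|\mathbf{s}_0\|$ by induction. The claim
follows from the equivalence of norms and
$\|\mathbf{s}_0\|_2=\sqrt2\,\|\bz_0-\bz^*\|_2$. \qed

\end{document}
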